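# Limits to separating serial dependence from heavy-tailed waiting times in inter-exceedance times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme events can cluster because their magnitudes are dependent or because the waiting times between events have infinite mean. Mathieu, Mendel, Hees and Fried combine both mechanisms in one limit law for the inter-exceedance times and fit it by a modified Cramér-von Mises distance (CMmod). We establish limits to this approach when both mechanisms are present. If $p$ is the exceedance probability, the CMmod distance from the true law to the best fitting limit law is at least $p^{3/2+o(1)}$. For stable or Mittag-Leffler waiting times and regular clusters, it is asymptotic to an explicit multiple of $p^{3/2}$. We then construct models with different extremal indices and nearly equal waiting time densities whose exceedance times at a given threshold have exactly the same law. For regular clusters and a second-order condition of order $\rho\in(0,1]$ on the waiting times, the minimax rate for estimating the extremal index from $k$ inter-exceedance times at one threshold is $k^{-1/2}+p^{(1+\rho)/2}$. An explicit estimator attains this rate without knowing $\rho$. For $\rho<1$, the worst-case error of the CMmod estimator is at least of order $k^{-1/2}+p^{\rho}$.

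## 1 Introduction

Severe storms often arrive in groups, and assessing the risk of several in quick succession requires a model for the *inter-exceedance times* (IETs) above a high threshold. Two explanations of such clustering are common. Dependent magnitudes give the limit law of the IETs an atom at zero with mass $1-\theta$, where $\theta$ is the extremal index (Ferro and Segers, 2003). Waiting times with tail index $\beta<1$ lead to a Mittag-Leffler law (Hees et al., 2021), which Blender et al. (2015) used for cyclones.

Mathieu et al. (2023) show that the two mechanisms together produce a mixture of an atom and a Mittag-Leffler law. They separate the mechanisms by fitting this mixture with their CMmod distance, and they assess the estimator by simulation. They leave the convergence rate of the distance open and report that it appears to lie between quadratic and linear. We read this as a rate between $p^2$ and $p$, where $p$ is the exceedance probability.

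Related work does not settle these questions. Mendel and Fried (2025) give asymptotic theory for a quantile-based estimator from exact Mittag-Leffler samples. Bansard-Tresse (2024) obtains the mixed limit law in infinite ergodic theory. Asymptotic results for extremal index estimators, such as those of Robert et al. (2009) and Berghaus and Bücher (2018), concern equidistant observations. We know of no lower bound for the combined model.

The goal of this work is to quantify how the two mechanisms interfere. An IET within a cluster exceeds $t$ with probability of order $t^{-\beta}$. An IET between clusters falls below $t$ with probability of order $pt^\beta$. The two kinds therefore overlap with probability of order $\sqrt p$, an effect that disappears in the limit law. We show that it forces the exponent $3/2$ for the CMmod distance. It also allows a change of $\theta$ to be cancelled exactly by a small change of the waiting time density. Under the regularity conditions stated below, this cancellation determines the minimax rate for $\theta$ from the IETs at one threshold.

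Section 2 treats the convergence rate. Section 3 constructs the indistinguishable models. Section 4 gives the minimax rate, an optimal estimator and a lower bound for CMmod. Section 5 concludes, and the Supplementary Material contains the proofs.

## 2 Accuracy of the asymptotic model

### Background

Let the magnitudes $(X_n)_{n\ge0}$ be stationary with a continuous marginal distribution. Let the waiting times $W,W_1,W_2,\dots$ be positive, i.i.d. and independent of the magnitudes. Fix a threshold $u$, put $p=\mathbb P(X_0>u)$ and condition on $X_0>u$.

The differences $\tau_1,\tau_2,\dots$ between the indices of successive exceedances are called *index gaps*. The IET $T_i$ is the sum of the $\tau_i$ waiting times in the $i$-th gap. We write $\tau=\tau_1$, $T=T_1$ and
$$\phi(s)=\mathbb Ee^{-sW},\qquad \psi(s)=1/\phi(s)-1 .$$
The letters $c,C$ denote positive constants that may change from line to line, and $\asymp$ means equality up to such factors.

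The Mittag-Leffler law $\mathrm{ML}(\beta,1)$ has $\psi(s)=s^\beta$, and $\mathrm{ML}(\beta,\sigma)$ is its version with scale $\sigma$. The c.d.f. of the former is $M_\beta(t)=1-E_\beta(-t^\beta)$, where $E_\beta(x)=\sum_{j\ge0}x^j/\Gamma(1+j\beta)$. It is concave. For fixed $\beta<1$, its density $f_\beta$ and its tail satisfy (see Haubold et al., 2011)
$$f_\beta(t)\asymp\frac{t^{\beta-1}}{(1+t^\beta)^2},\qquad 1-M_\beta(t)\asymp\frac1{1+t^\beta},\qquad t>0. \tag{1}$$

Mathieu et al. (2023) assume that the magnitudes lie in a max-domain of attraction, satisfy Leadbetter's condition $D(u_n)$ and have extremal index $\theta>0$. If $\mathbb P(W>t)$ is regularly varying with index $-\beta\in(-1,0)$, they prove that
$$T/b(1/p)\overset{d}{\longrightarrow}(1-\theta)\,\varepsilon_0+\theta\,\mathrm{ML}(\beta,\theta^{-1/\beta})\qquad\text{as }p\to0. \tag{2}$$
Here $\varepsilon_0$ is the point mass at zero, and $n\Gamma(1-\beta)\mathbb P(W>b(n))\to1$.

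Fix a lower parameter bound $a\in(0,1/2)$; they use $a=0.1$. We index the candidate mixtures by $\xi=(\alpha,\vartheta,\mu)\in\Xi=[a,1]^2\times\mathbb R$ and put
$$F_\xi(t)=1-\vartheta+\vartheta M_\alpha(e^{-\mu}t),\qquad Q_\xi(v)=e^\mu M_\alpha^{-1}(v).$$
After the substitution $t=Q_\xi(v)$, their CMmod distance from a c.d.f. $F$ to $F_\xi$ is
$$\Delta(F,\xi)=\int_0^1J(F,\xi;v)^2\,dv,\qquad J(F,\xi;v)=\frac{\{F(Q_\xi(v))-1+\vartheta\}_+}{\vartheta}-v .$$
Let $\tilde F$ be the c.d.f. of $T+1$, and $\tilde F_k$ the empirical c.d.f. of $T_1+1,\dots,T_k+1$. The CMmod estimator minimises $\Delta(\tilde F_k,\cdot)$ over $\Xi$.

### The rate of convergence

Our first bound covers every model above with $\beta,\theta\in(a,1)$.

**Theorem 1.** *Let the assumptions of (2) hold with $\beta,\theta\in(a,1)$.*

*(i) For every $\epsilon>0$ and all sufficiently small $p$,*
$$\inf_{\xi\in\Xi}\Delta(\tilde F,\xi)\ge p^{3/2+\epsilon}.$$

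*(ii) If $t^\beta\mathbb P(W>t)$ has a finite positive limit, the infimum over those $\xi$ with $\alpha=\beta$ is at least $cp^{3/2}$ for all sufficiently small $p$.*

Matching upper bounds require some regularity of the clusters.

**Condition 2.** There are numbers $h_j\ge0$ with $h_0=1-\theta$ and $\sum_j(j+1)h_j\le K$ such that, for all thresholds with $p\le1/2$,

(i) $\ |\mathbb P(\tau>j)-\theta(1-\theta p)^j-h_j|\le Kp$ for all $j\ge0$;

(ii) $\ \mathbb E\sup_j\big|k^{-1}\sum_{i\le k}\mathbb 1\{\tau_i\le j\}-\mathbb P(\tau\le j)\big|\le Kk^{-1/2}$ for all $k\ge1$.

The $h_j$ describe the index gaps within clusters, and we put $m=\sum_jh_j$. Part (i) implies that the extremal index is $\theta$, because the unconditional probability of $\max(X_1,\dots,X_n)>u$ equals $p\sum_{j<n}\mathbb P(\tau>j)$. Part (ii) holds for i.i.d. gaps with $K=2$ by the Dvoretzky-Kiefer-Wolfowitz inequality.

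The max-autoregressive process simulated by Mathieu et al. has
$$\mathbb P(\tau>j)=(1-p)^{1+\theta(j-1)}\,\frac{1-(1-p)^\theta}{p},\qquad j\ge1.$$
It therefore satisfies (i) with $h_j=0$ for $j\ge1$, so that $m=1-\theta$.

Our constructions use the *repeat chain with index $\theta$*, a special case of the doubly stochastic model in Smith and Weissman (1994). It keeps its current value with probability $1-\theta$ and otherwise draws a new unit Fréchet value. It satisfies the assumptions on the magnitudes in (2). Its exceedance indicators form a Markov chain, so its gaps are i.i.d., with
$$\mathbb P(\tau>j)=\theta_p(1-\theta p)^j\quad(j\ge1),\qquad\theta_p=\frac{\theta(1-p)}{1-\theta p}. \tag{3}$$
Thus it satisfies Condition 2 with $K=2$.

**Theorem 3.** *Let $\beta,\theta\in(a,1)$ and let Condition 2(i) hold. Suppose that $\phi(s)=e^{-s^\beta}$ or $\phi(s)=1/(1+s^\beta)$. Let $\xi_p=(\beta,\theta,-\beta^{-1}\log(\theta p))$ be the parameter given by (2). Then, as $p\to0$,*
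$$\inf_{\xi\in\Xi}\Delta(\tilde F,\xi)\ \sim\ \Delta(\tilde F,\xi_p)\ \sim\ \frac43\left(\frac{m\sin(\pi\beta)}{\pi\beta}\right)^{3/2}p^{3/2}.$$

**Remark 4.** The lower bound needs both mechanisms. With the same waiting times and independent magnitudes, formula (8) below gives $\Delta(\tilde F,\xi_p)=O(p^2)$. It gives the same for max-autoregressive magnitudes and exponential waiting times. The quadratic rate is thus available in each submodel, but not in their combination.

## 3 Different models with the same exceedance times

The results so far concern one approximation and one distance. The next construction applies to every method based on the IETs. Put $g_p(x)=\min\{x/p,\,1+1/x\}$. Distinguishing $x\le\sqrt p$ from $x>\sqrt p$ shows that
$$g_p(x)\le2p^{-(1+\rho)/2}x^\rho\qquad\text{for all }x>0,\ \rho\in[0,1]. \tag{4}$$

**Theorem 5.** *Let $\beta,\theta\in(0,1)$. There are $c,C>0$, depending only on $\beta$ and $\theta$, such that for every $p\le1/2$ and $|\delta|\le c\sqrt p$ there is a probability density $f$ on $(0,\infty)$ with the following properties.*

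*(i) At exceedance probability $p$, the whole sequence $(T_i)_{i\ge1}$ has the same law in the following two models:*

- *the repeat chain with index $\theta$ and waiting time density $f_\beta$;*
- *the repeat chain with index $\theta+\delta$ and waiting time density $f$.*

*(ii) If $\psi_f$ is the function $\psi$ belonging to $f$, then for all $t,s>0$,*
$$\left|\frac{f(t)}{f_\beta(t)}-1\right|\le C|\delta|\,g_p(t^{-\beta}),\qquad\left|\frac{\psi_f(s)}{s^\beta}-1\right|\le C|\delta|\,g_p(s^\beta).$$

The two waiting time laws have the same tail index and the same tail constant. If $\delta=o(\sqrt p)$, the ratio of their densities tends to one uniformly. The density $f$ depends on $p$, so the theorem is compatible with (2).

**Remark 6.** Exceedances of the repeat chain form a Markov thinning of a renewal process (see Isham, 1980). Non-uniqueness of such representations is a known phenomenon. Yannaros (1988) describes the inverses of independently thinned renewal processes, and Ramírez-Cobo et al. (2010) treat two-state Markovian arrival processes. The contribution here is the bound (ii), which keeps both models in a common regularity class. The next section shows that the resulting separation has the optimal order.

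## 4 Model fitting

We use a second-order condition in the spirit of Hall and Welsh (1984), stated for the Laplace transform.

**Condition 7.** For some $\sigma>0$, we have $|\psi(s/\sigma)s^{-\beta}-1|\le Ks^{\beta\rho}$ for $0<s\le1$.

Stable and Mittag-Leffler laws satisfy this with $\rho=1$. The Pareto law $\mathbb P(W>t)=t^{-\beta}$, $t\ge1$, has $1-\phi(s)=\Gamma(1-\beta)s^\beta+O(s)$. For suitable $K$ it satisfies the condition with $\rho=\min\{1,(1-\beta)/\beta\}$, which is small when $\beta$ is near one.

Fix $\beta\in(a,1)$, $\rho\in(0,1]$ and $K\ge2$. Let $\mathcal M$ be the class of models that satisfy Conditions 2 and 7 with $\theta\in[a,1-a]$. For an estimator based on $T_1,\dots,T_k$ at exceedance probability $p$, define
$$\mathcal R_{k,p}(\hat\theta)=\sup_{\mathcal M}\mathbb E|\hat\theta-\theta| .$$

As a function of $\log s$, the Laplace transform of $T$ descends to a plateau near $1-\theta$ and then descends again. Short IETs between clusters raise the plateau, and long IETs within clusters lower it. At its inflection point these errors cancel to first order. This suggests the following estimator. It is related to the practice of separating neuronal bursts at a valley of the histogram of logarithmic intervals (Pasquale et al., 2010).

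**Definition 8.** Let $\hat L(s)=k^{-1}\sum_{i\le k}e^{-sT_i}$ and $\hat D(s)=\hat L(s/2)-2\hat L(s)+\hat L(2s)$. Put
$$\hat s_1=\inf\{s>0:\hat D(s)\ge a^3/100\},\qquad\hat s=\inf\{s>\hat s_1:\hat D(s)\le0\}.$$
The *inflection estimator* is $\hat\theta_{\rm inf}=1-\hat L(\hat s)$. If either set is empty, put $\hat\theta_{\rm inf}=1$.

This estimator does not use $p,\beta,\rho$ or $K$, and it is invariant under a change of the time unit.

**Theorem 9.** *There are $c,C,p_0>0$, depending only on $a,\beta,\rho,K$, such that for all $p\le p_0$ and $k\ge1$,*
$$c\left(k^{-1/2}+p^{(1+\rho)/2}\right)\le\inf_{\hat\theta}\mathcal R_{k,p}(\hat\theta)\le\mathcal R_{k,p}(\hat\theta_{\rm inf})\le C\left(k^{-1/2}+p^{(1+\rho)/2}\right).$$
*The infimum includes estimators that know $p$, $\beta$ and $\sigma$.*

**Theorem 10.** *Let $\rho<1$, and let $\hat\theta_{\rm CM}$ be the second coordinate of any measurable minimiser of $\Delta(\tilde F_k,\cdot)$. There are $c,p_0>0$ such that for all $p\le p_0$ and $k\ge1$,*
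$$\mathcal R_{k,p}(\hat\theta_{\rm CM})\ge c\left(k^{-1/2}+p^\rho\right).$$

Thus the threshold error of CMmod can be reduced from at least $p^\rho$ to $p^{(1+\rho)/2}$, and no further.

**Remark 11.** If the index gaps were observed, the rate $k^{-1/2}+p$ would be available. One could attach simulated Mittag-Leffler waiting times and apply Theorem 9 with $\rho=1$. The slower rate for $\rho<1$ is therefore due to the unobserved waiting times.

**Remark 12.** For a record of $n$ events, take $k\asymp np$ and optimise over $p\le p_0$. Theorem 9 gives the rate $n^{-(1+\rho)/(4+2\rho)}$, whereas CMmod cannot improve on $n^{-\rho/(1+2\rho)}$ when $\rho<1$. Mathieu et al. estimate $\beta=0.88$ at the example location where they find both mechanisms. The corresponding Pareto value $\rho=3/22$ gives worst-case rates of about $n^{-0.27}$ and $n^{-0.11}$.

## 5 Conclusion

When dependent magnitudes and waiting times with infinite mean occur together, the IETs within and between clusters overlap with probability of order $\sqrt p$. This rules out a quadratic rate for the CMmod distance and gives the exact order $p^{3/2}$ in the regular cases of Theorem 3. Over the class $\mathcal M$, it leaves the extremal index undetermined by an amount of order $p^{(1+\rho)/2}$, even from infinitely many IETs. The inflection estimator attains this bound, while CMmod does not when $\rho<1$.

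The estimation bounds concern IETs at a single deterministic threshold, with $\theta$ bounded away from zero and one. They do not restrict methods that also use the magnitudes or several thresholds. We have not studied the inflection estimator at realistic sample sizes, where its constants may matter.

## Supplementary Material

### A. Two properties of the mixture family

The function $1-E_\alpha(-x)$ is smooth in $(\alpha,x)$, vanishes at $x=0$ and has a positive derivative for $x\ge0$. By the implicit function theorem,
$$Q_\xi(v)=e^\mu\{v\,\chi(\alpha,v)\}^{1/\alpha}, \tag{5}$$
where $\chi$ is smooth and positive on $[a,1]\times[0,1/2]$, and $\chi(\alpha,0)=\Gamma(1+\alpha)$. With $\ell(v)=1+|\log v|$, it follows that
$$|\log Q_\xi(v)-\log Q_{\xi'}(v)|\le C|\xi-\xi'|\,\ell(v),\qquad 0<v\le1/2. \tag{6}$$

Rescaling time in both arguments of $\Delta$ translates $\mu$ and leaves $J$ unchanged. We always apply the next lemma after such a rescaling.

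**Lemma 13.** *Let $\xi_0=(\beta,\theta,0)$ with $\beta,\theta\in(a,1)$.*

*(i) If c.d.f.s $F_n$ converge to $F_{\xi_0}$ on $(0,\infty)$, and $\xi_n\in\Xi$ satisfy $\Delta(F_n,\xi_n)\to0$, then $\xi_n\to\xi_0$.*

*(ii) There are $c,t_0>0$ such that, for all $\xi,\xi'$ near $\xi_0$ and every c.d.f. $F$,*
$$c|\xi-\xi'|\le\|J(F,\xi;\cdot)\|_{L^2[1/4,1/2]}+\sup_{t\ge t_0}|F(t)-F_{\xi'}(t)|.$$

*Proof.* (i) Pass to a subsequence with $\xi_n\to\xi=(\alpha,\vartheta,\mu)$, allowing $\mu=\pm\infty$. If $\mu=\infty$, then $J(F_n,\xi_n;v)\to1-v$. If $\mu=-\infty$, its upper limit is at most $1-\theta-v$. Both cases contradict Fatou's lemma.

For finite $\mu$, Fatou's lemma gives $\Delta(F_{\xi_0},\xi)=0$, and so $F_\xi=F_{\xi_0}$ on $(0,\infty)$. The first two terms of the expansions at zero then give $\xi=\xi_0$.

(ii) For $\xi,\xi'$ near $\xi_0$ and $v\in[1/4,1/2]$, the truncation in $J(F_{\xi'},\xi;v)$ is inactive. Hence, uniformly in these $v$ as $\xi,\xi'\to\xi_0$,
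$$\vartheta J(F_{\xi'},\xi;v)=(F_{\xi'}-F_\xi)(Q_\xi(v))=(\xi'-\xi)\cdot(\nabla_\xi F_{\xi_0})(Q_{\xi_0}(v))+o(|\xi'-\xi|).$$
The three components of the gradient are analytic in $t>0$. As $t\downarrow0$, they are asymptotic to nonzero multiples of $t^\beta\log t$, $1$ and $t^\beta$. They are therefore linearly independent on every interval, which proves the claim for $F=F_{\xi'}$.

Choose $t_0\le Q_\xi(1/4)$ for all $\xi$ near $\xi_0$. Replacing $F_{\xi'}$ by $F$ changes $J$ on $[1/4,1/2]$ by at most $a^{-1}\sup_{t\ge t_0}|F-F_{\xi'}|$. ∎

### B. Proof of Theorem 1

The variable $T+1-W_1$ is positive, independent of $W_1$ and at most $T+1$. Therefore
$$\tilde F(3t)-\tilde F(t)\ge\mathbb P(t<W\le2t)\,\tilde F(t). \tag{7}$$

Let $\epsilon\in(0,1/2)$. Put $\kappa=p^{1/2+\epsilon}$ in case (i) and $\kappa=\epsilon\sqrt p$ in case (ii). Suppose that, along a sequence $p\to0$, there are admissible $\xi$ with $\Delta(\tilde F,\xi)\le\kappa^3/3$. It suffices to obtain a contradiction for every $\epsilon$ in case (i) and for some $\epsilon$ in case (ii).

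By (2) and Lemma 13(i), we have $\alpha\to\beta$, $\vartheta\to\theta$ and $e^\mu\sim\theta^{-1/\beta}b(1/p)$.

Write $J(v)=J(\tilde F,\xi;v)$. The function $J(v)+v$ is nondecreasing with values in $[0,1]$. Integrating to the right of a point where $J>0$, or to the left of one where $J<0$, gives $\Delta\ge\frac13\sup|J|^3$. Thus $|J|\le\kappa$.

Take $t=Q_\xi(2\kappa)$. Since $J(2\kappa)+2\kappa>0$, we have $\tilde F(t)>1-\vartheta$. Concavity of $M_\alpha$ gives $3t\le Q_\xi(6\kappa)$, so $\tilde F(3t)\le1-\vartheta+7\kappa$. By (7),
$$(1-\vartheta)\,\mathbb P(t<W\le2t)\le7\kappa .$$

By (5), $t\asymp b(1/p)\kappa^{1/\alpha}\to\infty$. The left side is therefore asymptotic to $(1-\theta)(1-2^{-\beta})\mathbb P(W>t)$. In case (i) this is $p^{1/2-\epsilon+o(1)}$, a contradiction. In case (ii) it is eventually at least $c\sqrt p/\epsilon$, with $c$ independent of $\epsilon$. This is a contradiction for small $\epsilon$. ∎

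### C. Proof of Theorem 3

Let $S_j=W_1+\dots+W_j$ and $N(t)=\max\{j\ge0:S_j\le t\}$. Since $\{T>t\}=\{\tau>N(t)\}$, Condition 2(i) gives, uniformly in $t\ge0$,
$$\mathbb P(T>t)=\theta\,\mathbb E(1-\theta p)^{N(t)}+\bar h(t)+O(p),\qquad\bar h(t)=\mathbb Eh_{N(t)}.$$

The first expectation is the tail of a geometric sum with Laplace transform $\theta p/(\theta p+\psi)$. For Mittag-Leffler waiting times it equals $E_\beta(-\theta pt^\beta)$.

For stable waiting times, $N(t)$ is distributed as $\lfloor Y_t\rfloor$, where $Y$ is the inverse stable subordinator. This satisfies $\mathbb Ee^{-\lambda Y_t}=E_\beta(-\lambda t^\beta)$ (Bingham, 1971). Since $\sup_{y\ge0}|(1-\theta p)^{\lfloor y\rfloor}-e^{-\theta py}|=O(p)$, the same formula holds up to $O(p)$.

By concavity of $M_\beta$, shifting $t$ by one changes this term by $O(p)$. Setting $\bar h=1-\theta$ on the negative axis, we obtain
$$\tilde F(t)=F_{\xi_p}(t)-\bar h(t-1)+O(p)\qquad\text{uniformly in }t>0. \tag{8}$$

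Next, $\bar h(t)=\sum_{j\ge1}(h_{j-1}-h_j)\mathbb P(S_j>t)$. Karamata's Tauberian theorem gives $\mathbb P(S_j>t)\sim jt^{-\beta}/\Gamma(1-\beta)$. Also $\mathbb P(S_j>t)\le2\{1-\phi(1/t)^j\}\le2jt^{-\beta}$. Dominated convergence yields
$$\bar h(t)\sim mt^{-\beta}/\Gamma(1-\beta)\qquad\text{as }t\to\infty .$$

Put $A=m/\{\Gamma(1+\beta)\Gamma(1-\beta)\}=m\sin(\pi\beta)/(\pi\beta)$. Suppose that $|\xi-\xi_p|=O(p^{3/4})$, fix $x>0$ and let $t=Q_\xi(x\sqrt p)$. By (5) and (6), $\theta pt^\beta\sim\Gamma(1+\beta)x\sqrt p$. Then (8) gives
$$\tilde F(t)=1-\theta+\theta\sqrt p\,\{x-A/x+o(1)\},$$
and hence
$$p^{-1/2}J(\tilde F,\xi;x\sqrt p)\longrightarrow-\min(x,A/x). \tag{9}$$

For $\xi=\xi_p$, we have $pQ_\xi(v)^\beta\ge cv$ on $(0,1)$ by (1). Thus (8) implies $|J(\tilde F,\xi_p;v)|\le\min(v,Cp/v)+Cp$. The left side of (9) is then bounded in modulus by $C\min(1,1/x)$ for $x<p^{-1/2}$. By dominated convergence,
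$$p^{-3/2}\Delta(\tilde F,\xi_p)\longrightarrow\int_0^\infty\min(x,A/x)^2\,dx=\tfrac43A^{3/2}.$$

Finally, consider any $\xi=\xi(p)$ with $\Delta(\tilde F,\xi)\le\Delta(\tilde F,\xi_p)$. Lemma 13 and (8) show that $|\xi-\xi_p|=O(p^{3/4})$. So (9) applies, and Fatou's lemma gives $\liminf p^{-3/2}\Delta(\tilde F,\xi)\ge\frac43A^{3/2}$. ∎

### D. Proof of Theorem 5

For the repeat chain the IETs are i.i.d. Summing the Laplace transforms of all exceedance times shows that $L(s)=\mathbb Ee^{-sT}$ satisfies
$$\frac L{1-L}=\sum_{n\ge1}\{p+(1-p)(1-\theta)^n\}\phi^n=R_\theta(\psi),\qquad R_\theta(z)=\frac pz+\frac{(1-p)(1-\theta)}{z+\theta}.$$
Put $\theta'=\theta+\delta$, which stays in a compact subset of $(0,1)$ if $c$ is small. We need a density $f$ with $R_{\theta'}(\psi_f(s))=R_\theta(s^\beta)$.

*Step 1: solving the equation in a sector.* Fix $\omega\in(\beta\pi/2,\pi/2)$, which is possible because $\beta<1$. Let $|\arg z|<\omega$. The equation $R_{\theta'}(z(1+\eta))=R_\theta(z)$ is equivalent to $\eta A(z,\eta)=B(z)$, where
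$$A(z,\eta)=\frac p{z(1+\eta)}+\frac{(1-p)(1-\theta')z}{(z+\theta')(z+\eta z+\theta')},\qquad B(z)=-\frac{(1-p)\,\delta\,(1+z)}{(z+\theta)(z+\theta')}.$$

At $\eta=0$, both summands of $A$ have argument in $(-\omega,\omega)$, because $\arg(z+\theta')$ lies between $0$ and $\arg z$. The modulus of their sum is thus at least $\cos\omega$ times the sum of their moduli.

Let $|\eta|\le\eta_0=(\cos\omega)/4$. Since $|z/(z+\theta')|\le1$, each summand differs from its value at $\eta=0$ by a relative amount of at most $\eta_0/(1-\eta_0)\le(\cos\omega)/3$. Consequently,
$$|A(z,\eta)|\ge c\left\{\frac p{|z|}+\frac{|z|}{(1+|z|)^2}\right\},\qquad|B(z)|\le\frac{C|\delta|}{1+|z|}.$$
It follows that $|B/A|\le C|\delta|g_p(|z|)$. By (4) with $\rho=0$, this is less than $\eta_0$ when $|\delta|/\sqrt p$ is small enough.

Rouché's theorem now gives exactly one root $\eta(z)$ in $|\eta|<\eta_0$, and this root is simple. Hence $\eta$ is analytic in the sector, $\eta(\bar z)=\overline{\eta(z)}$, and
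$$|\eta(z)|\le C|\delta|\,g_p(|z|). \tag{10}$$

*Step 2: inverting the transform.* Choose $\gamma$ with $\pi/2<\gamma<\min(\pi,\omega/\beta)$. For $|\arg s|\le\gamma$, define
$$H(s)=\frac1{1+s^\beta\{1+\eta(s^\beta)\}}-\frac1{1+s^\beta}.$$
By (10), $|H(s)|\le C|\delta|G(|s|^\beta)$, where
$$G(x)=\frac{xg_p(x)}{(1+x)^2}=\min\left\{\frac{x^2}{p(1+x)^2},\frac1{1+x}\right\}.$$
Note that $G(\lambda x)\le\max(\lambda^2,\lambda^{-1})G(x)$ for all $\lambda>0$.

Let $\mathcal C$ consist of the rays $\arg s=\pm\gamma$, oriented upwards, and put
$$d(t)=\frac1{2\pi i}\int_{\mathcal C}e^{st}H(s)\,ds .$$
This function is real. Substituting $|s|=y/t$ and using (1), we get
$$|d(t)|\le\frac{C|\delta|\,G(t^{-\beta})}t\int_0^\infty e^{-y|\cos\gamma|}\max(y^{2\beta},y^{-\beta})\,dy\le C|\delta|\,g_p(t^{-\beta})f_\beta(t). \tag{11}$$
After decreasing $c$ once more, (4) shows that $f=f_\beta+d\ge f_\beta/2>0$.

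The function $H$ is bounded near zero and is $O(|s|^{-\beta})$ at infinity. For $\lambda>0$, Fubini's theorem and Cauchy's formula therefore give
$$\int_0^\infty e^{-\lambda t}d(t)\,dt=\frac1{2\pi i}\int_{\mathcal C}\frac{H(s)}{\lambda-s}\,ds=H(\lambda).$$
Letting $\lambda\downarrow0$ shows that $\int f=1$. Thus $f$ is a probability density with $\psi_f(s)=s^\beta\{1+\eta(s^\beta)\}$. Step 1 gives (i), and (10) and (11) give (ii). ∎

### E. Proof of Theorem 9

*Lower bound.* Apply Theorem 5 with $\theta=1/2$ and $\delta=cp^{(1+\rho)/2}$. For small $c$, (4) shows that both models belong to $\mathcal M$ with $\sigma=1$. Their data have the same law, so every estimator has risk at least $\delta/2$.

For the other term, keep the waiting time density $f_\beta$ fixed. By (3), one index gap of the repeat chain has Fisher information
$$\frac{1-p}{\theta\{1-\theta(1-p)\}}+\frac{1-p}{\theta(1-\theta p)}\le\frac2{\theta(1-\theta)} .$$
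The laws of $k$ gaps at $\theta=1/2$ and $\theta=1/2+ck^{-1/2}$ thus have squared Hellinger distance at most $Cc^2$. Passing from the gaps to the IETs cannot increase this distance. Le Cam's two-point argument (Tsybakov, 2009, Chapter 2) gives a lower bound of order $k^{-1/2}$.

*Sampling error.* Put $Z=\sup_t|\tilde F_k(t)-\tilde F(t)|$. Given the index gaps, the IETs are independent. Symmetrisation and Doob's inequality bound the expected uniform distance between $\tilde F_k$ and its conditional mean by $4k^{-1/2}$.

At $t+1$, that conditional mean averages the empirical c.d.f. of the gaps with weights $\mathbb P(N(t)=j)$. Condition 2(ii) therefore gives
$$\mathbb EZ\le(K+4)k^{-1/2}. \tag{12}$$

It remains to prove the pathwise bound
$$|\hat\theta_{\rm inf}-\theta|\le C\big(Z+p^{(1+\rho)/2}\big). \tag{13}$$
Since the left side is at most one, we may assume that $Z$ is below a small constant. Let $D(s)=L(s/2)-2L(s)+L(2s)$, where $L(s)=\mathbb Ee^{-sT}$. Integration by parts gives $|\hat L-L|\le Z$ and $|\hat D-D|\le4Z$.

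*Expansion.* Write
$$y=\psi(s),\qquad x=\frac y{\theta p},\qquad A=\frac\theta{1+x},\qquad B=my .$$
Here $y$ increases continuously from $0$ to $\infty$ with $s$, and $a\le m\le K$. All error terms below are uniform over $\mathcal M$.

Insert Condition 2(i) into $L=1-\sum_{j\ge0}y(1+y)^{-j-1}\mathbb P(\tau>j)$. Since $0\le y-y(1+y)^{-j-1}\le(j+1)y^2$, we obtain
$$L(s)=1-\theta+A-B+O(y^2+p).$$

Put $r=2^\beta$ and $\lambda=(r-1)^2/r$. For small $y$, Condition 7 gives $\psi(2^{\pm1}s)=r^{\pm1}y\{1+O(y^\rho)\}$. Hence
$$D(s)=\theta q(x)-\lambda B+O\{(A+B)y^\rho+p\},\qquad q(x)=\frac{(r-1)^2x(x-1)}{(1+x)(r+x)(1+rx)}. \tag{14}$$
Moreover, $\theta q(x)=\lambda A\{1+O(A)\}$. Thus both $L-(1-\theta)$ and $D/\lambda$ differ from $A-B$ by at most
$$e=C\{(A+B)(y^\rho+A)+p\}.$$

*The plateau.* Let $I=\{s:x\ge x_0,\ y\le y_0\}$, where $x_0\ge3$. On $I$ we have $AB\asymp p$, so $A+B\ge c\sqrt p$. Choose $x_0$ large, $y_0$ small and then $p_0$ small, so that $I$ is a nonempty interval on which $e\le(A+B)/4$.

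If $|A-B|\ge(A+B)/2$, then $|D|/\lambda\ge(A+B)/4$, and so $|L-1+\theta|\le5|D|/\lambda$. Otherwise $A\asymp B\asymp y\asymp\sqrt p$, and then $e\le Cp^{(1+\rho)/2}$. In both cases,
$$|L(s)-1+\theta|\le C\big(|D(s)|+p^{(1+\rho)/2}\big),\qquad s\in I. \tag{15}$$

*Location of $\hat s$.* Put $\epsilon=a^3/100$. For $x\le x_0$, (14) gives $|\hat D-\theta q(x)|\le4Z+Cp^\rho$, which we may take as small as needed. We have
$$\theta q(3)\ge\frac{6\theta(\beta\log2)^2}{140}>2\epsilon,\qquad q(x)\le(x-1)_+ .$$
Therefore $\hat s_1$ exists, and its value of $x$ lies in $[1+\epsilon/2,3]$. Since $q$ is bounded away from zero on $[1+\epsilon/2,x_0]$, the function $\hat D$ stays positive from $\hat s_1$ to the left endpoint of $I$.

At the right endpoint, $A\le B/3$ for small $p$. There $D\le-\lambda my_0/4$, and so $\hat D<0$. By continuity, $\hat s\in I$ and $\hat D(\hat s)=0$. Hence $|D(\hat s)|\le4Z$, and (15) proves (13). ∎

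### F. Proof of Theorem 10

We construct a model in $\mathcal M$ whose IET law is close to a mixture with the wrong atom.

*Step 1: the model.* Take the repeat chain with $\theta=1/2$. Let $\Lambda\ge4$ be a constant to be chosen. The constants $c,C$ in Steps 1 and 2 do not depend on $\Lambda$, provided that $p$ is small enough in terms of $\Lambda$. Put $\nu=\Lambda p$, $\eta=\nu^\rho$ and
$$\psi(s)=\frac{z(z+\nu)}{(1+\eta)z+\nu},\qquad z=s^\beta .$$
Then $0\le1-\psi/z\le\eta\min(1,z/\nu)\le z^\rho$, so Condition 7 holds.

For $\gamma>0$, the equation $(\lambda-\nu)(\lambda-\gamma)=\gamma\eta\lambda$ has roots $0<\lambda_1<\nu/(1+\eta)<\lambda_2$. Partial fractions give
$$\frac\gamma{\gamma+\psi}=(1-w)\frac{\lambda_1}{\lambda_1+z}+w\frac{\lambda_2}{\lambda_2+z},\qquad w=\frac{\eta\gamma\lambda_2}{(\lambda_2-\gamma)(\lambda_2-\lambda_1)}.$$
Both weights are positive, because the zero $z=-\nu/(1+\eta)$ lies between the poles.

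Taking $\gamma=1$ shows that $\psi$ defines a waiting time law, namely a mixture of two Mittag-Leffler laws. It satisfies $\mathbb P(W>t)\le2\psi(1/t)\le2t^{-\beta}$.

From now on take $\gamma=\theta p$. As $p\to0$,
$$\lambda_1\sim\theta p,\qquad\lambda_2\sim\Lambda p,\qquad w\sim\frac{\theta\Lambda^{1+\rho}}{(\Lambda-\theta)^2}\,p^\rho .$$
By (3), $\tau$ is geometric with parameter $\theta p$ with probability $\theta_p$, and equals one otherwise. Thus
$$\mathbb P(T>t)=\theta_p(1-w)E_\beta(-\lambda_1t^\beta)+\theta_pwE_\beta(-\lambda_2t^\beta)+(1-\theta_p)\mathbb P(W>t).$$
This is a scale mixture of Mittag-Leffler laws, so by (1) the density of $T$ is at most $C/t$. In particular, $t\tilde F'(t)\le C$ for $t\ge2$, and the shift by one changes the c.d.f. by at most $Ct^{-\beta}$.

For $\xi'=(\beta,\theta_p(1-w),-\beta^{-1}\log\lambda_1)$, it follows that
$$0\le F_{\xi'}(t)-\tilde F(t)\le\frac{Cw}{1+\Lambda pt^\beta}+Ct^{-\beta},\qquad|J(\tilde F,\xi';v)|\le\min\left\{v,\ \frac{Cw}{1+\Lambda v}+\frac{Cp}v\right\}. \tag{16}$$

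*Step 2: CMmod is close to $\xi'$.* Let $\hat\xi$ be the minimiser, and put
$$h=|\hat\xi-\xi'|,\qquad J_1=J(\tilde F_k,\hat\xi;\cdot),\qquad J_0=J(\tilde F_k,\xi';\cdot),$$
$$\zeta=Z+w\,\frac{\log^2\Lambda}\Lambda+p\log^2p,\qquad V=[p^{2/3},1/2].$$
Replacing $\tilde F$ by $\tilde F_k$ changes $J$ by at most $Z/a$. So (16) gives
$$\int_0^1\ell\,|J_0|\le C\zeta,\qquad\int_{(0,1)\setminus V}J_0^2+\int_{1/4}^{1/2}J_0^2\le C\zeta^2 .$$

By (16) and Lemma 13(i), $h$ is as small as we wish once $p$ and $Z$ are small enough. Assume for now that they are. By (5), both $Q_{\hat\xi}$ and $Q_{\xi'}$ then exceed $2$ on $V$. From (6) and $t\tilde F'(t)\le C$, we get $|J_1-J_0|\le C(h\ell+Z)$ on $V$. Since $\int_0^1J_1^2\le\int_0^1J_0^2$,
$$\int_V(J_1-J_0)^2\le C\zeta^2+2\int_V|J_0|\,|J_1-J_0|\le C\zeta(h+\zeta).$$
On the other hand, Lemma 13(ii) and (16) give
$$ch\le\|J_1-J_0\|_{L^2(V)}+C\zeta .$$
Together these inequalities imply $h\le C\zeta$.

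*Step 3: the risk.* Since $1/4\le\theta_p\le\theta$, Step 2 yields $\theta-\hat\theta_{\rm CM}\ge w/4-C\zeta$. Fix $\Lambda$ so that $C\log^2\Lambda/\Lambda\le1/8$. Because $\rho<1$, we have $p\log^2p=o(w)$. Hence, for small $p$,
$$|\hat\theta_{\rm CM}-\theta|\ge cp^\rho-CZ .$$
After enlarging $C$, this also holds when $Z$ is not small. By (12),
$$\mathcal R_{k,p}(\hat\theta_{\rm CM})\ge cp^\rho-Ck^{-1/2}.$$
Theorem 9 also gives $\mathcal R_{k,p}(\hat\theta_{\rm CM})\ge ck^{-1/2}$. A suitable convex combination of the two bounds proves the claim. ∎
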